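# The memory cost of chattering-free resource allocation in distributed computing systems with data locality

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how many state variables a continuous controller needs for load balancing, scheduling and right sizing, in a fluid model with $M$ task types and $N\ge 2$ clusters. The proximal controller of Goldsztajn, Paganini and Ferragut uses $2MN+N$. We consider all locally Lipschitz controllers with gain at most $K$ from queues to rates that stabilize an optimal allocation for every matrix of service rates in a given range, the rates being known locally at the clusters. If the range is wide enough, the worst-case backlog can be made arbitrarily small if and only if the dispatcher has at least $M(N-1)$ states and each cluster at least $M$. Hence exactly $M+N$ variables can be saved.**

**More generally, with memory for only $k$ types the least worst-case backlog lies between $T_k/(2K)$ and $T_k/K$, where $T_k$ is the arrival rate of the $M-k$ lightest types. The lower bound has a correction term, which is zero for identical linear costs and otherwise tends to zero as the range grows. It follows from the Borsuk–Ulam theorem. The upper bound comes from a controller that stores routing decisions in the queues. It converges from the empty system and from all positive queues, and from every initial state if $k=M$.**

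## I. Introduction

Lagrange duality turns many resource allocation problems into decentralized feedback laws, with queues in the role of prices. For computing systems with data locality it yields Join-the-Shortest-Queue (JSQ) load balancing and MaxWeight (MW) scheduling, together with a rule for sizing the clusters [2]. These laws store only the cluster sizes, but they are discontinuous and chatter at the optimum.

Goldsztajn, Paganini and Ferragut [1] removed the chattering by proximal regularization, at the expense of two auxiliary variables for every pair of a task type and a cluster. Later work on regularized saddle point dynamics also keeps a copy of each regularized variable [3], [4], [5], as does proximal backpressure [6]. Since a task type records where its data reside, the number of pairs can be very large.

Is all this memory necessary? There is reason to hope that it is not. Some optimal allocation always uses at most $M+N-1$ of the $MN$ pairs, and a central dispatcher could try to compress the routing decisions of many types into a few variables.

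We show that no such compression is possible for continuous laws of bounded gain. One type costs $N-1$ states at the dispatcher and one at each cluster. In the worst case over the service rates, the types left without memory accumulate a backlog proportional to their load. Conversely, a backlog of that order is enough to replace the memory, because the queues themselves can record the allocation. Our main result determines this trade-off within a factor of two, provided that service rates can differ sufficiently.

To our knowledge these are the first lower bounds on controller dimension for this problem. The closest results in queueing count bits of memory in stochastic models, either for dispatching to identical servers with few messages [7] or for scheduling over a noisy channel [8]. Dimension bounds in a similar spirit appear in output regulation [9] and in the theory of economic message spaces [10]. Our use of antipodal points is borrowed from nonlinear approximation [11] and the topological Radon theorem [12].

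Section II gives the model and the main theorem. The lower bound is proved in Section III and the upper bound in Section IV. Section V discusses consequences and implementation, and Section VI concludes. Three technical proofs are in the Appendix.

## II. Model description and prior work

We use the model of [1]. Tasks of type $i=1,\dots,M$ arrive at constant rates $\lambda_1\ge\dots\ge\lambda_M>0$. Put
$$T_k:=\sum_{i>k}\lambda_i,$$
so that $T_0$ is the total rate and $T_M=0$. A server of cluster $j=1,\dots,N$, where $N\ge2$, processes type $i$ at rate $\mu_{ij}$. We fix $\kappa>1$ and let $\mu$ range over $\mathcal M:=[1/\kappa,\kappa]^{M\times N}$.

For a matrix $X$ we write $X_i$ for a row and $X^j$ for a column. The sum of the absolute values of the entries is $\|X\|_1$, and $\|\cdot\|$ is the Euclidean norm. The decisions are:

- The *load balancing* matrix $\Lambda=(\lambda_{ij})$, whose rows lie in the simplices $\Delta_i:=\{x\in\mathbb R^N_+:\sum_jx_j=\lambda_i\}$.
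- The *schedule* $R=(r_{ij})\ge0$, which requires $s_j(R):=\sum_ir_{ij}/\mu_{ij}$ active servers at cluster $j$.

The queues $Q=(q_{ij})\ge0$ obey
$$\dot Q=[\Lambda-R]^+_Q, \tag{1}$$
where $[y]^+_q$ is zero if $q=0$ and $y<0$, and equals $y$ otherwise.

### A. Optimization problem and proximal controller

The costs $c_j:\mathbb R_+\to\mathbb R$ are strictly increasing and convex, with locally Lipschitz derivatives. This covers the costs of [1] as well as linear ones.

*Problem 1:* Minimize $\sum_jc_j(s_j(R))$ subject to $\Lambda_i\in\Delta_i$ for all $i$ and $\Lambda\le R$.

The solutions are the pairs $\Lambda=R=X$ with $X_i\in\Delta_i$ and
$$x_{ij}>0\ \Longrightarrow\ \frac{c_j'(s_j(X))}{\mu_{ij}}=\min_l\frac{c_l'(s_l(X))}{\mu_{il}}. \tag{2}$$

The controller of [1] keeps a matrix $\alpha\in\mathbb R^{M\times N}$ at the dispatcher. Cluster $j$ keeps its size $s_j$ and a vector $\beta^j\in\mathbb R^M$. The rows of $\Lambda$ and the columns of $R$ are Euclidean projections of those of $\alpha-Q$ and $\beta+Q$. The equilibria are optimal and stable, and every solution converges to one of them [1, Props. 4 and 5, Thm. 7].

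### B. Controllers with limited memory

A *controller with memory* $d=(d_0,\dots,d_N)$ has a variable $z\in\mathbb R^{d_0}$ at the dispatcher and a variable $w_j\in\mathbb R^{d_j}$ at each cluster. With $\xi=(Q,z,w)$, it closes the loop (1) through
$$\Lambda=F(Q,z),\qquad R^j=G_j(Q^j,w_j;\mu^j),\qquad(\dot z,\dot w)=H(\xi;\mu). \tag{3}$$
It also specifies a starting state $\xi_0$, with empty queues, that does not depend on $\mu$.

The maps in (3) are continuous, and locally Lipschitz in the state uniformly in $\mu$. Memory coordinates may be kept nonnegative by a projection as in (1). Solutions must exist for all $t\ge0$. By Gronwall's inequality and the monotonicity of the projection, the solution $\varphi_\mu(t,\xi)$ is unique and jointly continuous in $(t,\xi,\mu)$.

This class is generous. All maps may be designed with knowledge of $\lambda$, $\kappa$ and the costs, and the memory update $H$ may use all the information in the system. The controller of Section IV will use local updates only.

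The *gain* is at most $K$ if, for all arguments,
$$\begin{aligned}\tfrac12\|F(Q,z)-F(Q',z)\|_1&\le K\|Q-Q'\|_1,\\ \|G_j(q,w_j;\mu^j)-G_j(q',w_j;\mu^j)\|_1&\le K\|q-q'\|_1.\end{aligned} \tag{4}$$
The factor $\frac12$ counts diverted traffic only once. Sensitivity to the memory is not restricted.

A controller is *exact* if for each $\mu\in\mathcal M$ there is a nonempty compact set of states $A_\mu$ such that:

(a) $(\Lambda,R)$ solves Problem 1 at every point of $A_\mu$;

(b) $A_\mu$ is Lyapunov stable and attracts all solutions that start near it;

(c) $A_\mu$ attracts the solution that starts at $\xi_0$.

Its *backlog* is $\sup_\mu\max_{A_\mu}\|Q\|_1$. Let $B^*(d,K)$ be the infimum of the backlog over exact controllers with memory $d$ and gain at most $K$. The controller of [1] is exact, with $d_0=MN$, $d_j=M+1$ and gain at most $\sqrt M$.

The lower bound needs locality to influence the optimum, which we quantify as follows. Call a pair $(i,j)$ *slow* if $\mu_{ij}\le\kappa^{-1}\max_l\mu_{il}$, and let $m(X,\mu)$ be the sum of $x_{ij}$ over the slow pairs. Let $\mathcal M_1\subset\mathcal M$ consist of the matrices with an entry $\ge1$ in every row. Define $m_\kappa$ as the supremum of $m(X,\mu)$ over $\mu\in\mathcal M_1$ and the corresponding optima $X$.

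*Lemma 1:* For fixed arrival rates and costs, $m_\kappa\to0$ as $\kappa\to\infty$. If all $c_j'(0)>0$, then $m_\kappa=0$ for large $\kappa$. If $c_j(s)=s$ for all $j$, then $m_\kappa=0$ for every $\kappa>1$.

The proof is in the Appendix. We can now state the main result.

*Theorem 2:* Let $K>0$ and $k:=\min\{M,\lfloor d_0/(N-1)\rfloor,d_1,\dots,d_N\}$. Then
$$\frac{T_k-2m_\kappa}{2K}\ \le\ B^*(d,K)\ \le\ \frac{T_k}{K}.$$

Since $T_M=0$ and $T_k\ge\lambda_M$ for $k<M$, the threshold is determined exactly.

*Corollary 3:* Suppose that $2m_\kappa<\lambda_M$. Then $B^*(d,K)=0$ if and only if $d_0\ge M(N-1)$ and $d_j\ge M$ for all $j\ge1$. If any of these inequalities fails, every exact controller of gain at most $K$ has backlog at least $(\lambda_M-2m_\kappa)/(2K)$.

## III. A topological lower bound

We look for two matrices of service rates that call for very different decisions, yet lead some agent to the same memory state. That agent can tell them apart only through the queues. The tool is the Borsuk–Ulam theorem [12]: if $n'\le n$, every continuous map from the sphere $\mathbb S^n$ to $\mathbb R^{n'}$ takes the same value at some pair of antipodal points.

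### A. Instances that the memory cannot separate

We need a large sphere of instances in which most types have pronounced preferences at every point. Polynomial evaluation provides one, as in Reed–Solomon codes.

*Lemma 4:* Let $Y$ be a real vector space of dimension $n\ge1$ with norm $|\cdot|$, and let $0\le k<M$. There is a continuous odd map $v:\mathbb S^{n(k+1)-1}\to Y^M$ such that, at every point, $|v_i|\le1$ for all $i$ and $|v_i|=1$ for at least $M-k$ indices $i$.

*Proof:* Regard the sphere as the unit sphere in the space of polynomials $f$ of degree at most $k$ with coefficients in $Y$. A nonzero $f$ has at most $k$ real zeros. Hence the $(k+1)$-th smallest of $|f(1)|,\dots,|f(M)|$ is a positive number $\nu(f)$, which is continuous and even in $f$. Take $v_i(f):=f(i)/\max\{|f(i)|,\nu(f)\}$. ∎

Consider the following combination of backlog, slow traffic and imbalance:
$$\Phi(\xi,\mu):=K\|Q\|_1+m(\Lambda,\mu)+\|\Lambda-R\|_1 .$$
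The next bound holds at every time and requires no stability or optimality.

*Proposition 5:* Let $k<M$ be as in Theorem 2. For every controller with memory $d$ and gain at most $K$, and every $t\ge0$, there is $\mu\in\mathcal M_1$ such that
$$\Phi(\varphi_\mu(t,\xi_0),\mu)\ge T_k/2 .$$

*Proof:* Either $d_0\le(N-1)(k+1)-1$, or $d_j=k$ for some cluster $j$. In each case we construct two matrices $\mu,\mu'$. All quantities are evaluated at time $t$, with primes referring to $\mu'$. We write $m_i$ for the contribution of row $i$ to $m(\Lambda,\mu)$.

*The dispatcher lacks memory.* Apply Lemma 4 to $Y=\{y\in\mathbb R^N:\sum_jy_j=0\}$, with norm $\frac12(\max_jy_j-\min_jy_j)$. Define
$$u_{ij}:=v_{ij}-\tfrac12\Big(\max_lv_{il}+\min_lv_{il}\Big),\qquad\mu_{ij}:=\kappa^{u_{ij}} .$$
The map $u$ is odd and $\max_ju_{ij}=-\min_ju_{ij}=|v_i|$. In particular $\mu\in\mathcal M_1$.

The memory $z(t)$ is a continuous function on $\mathbb S^{(N-1)(k+1)-1}$. So there are antipodal points, with exponents $u$ and $-u$, at which $z=z'$.

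Let $I:=\{i:|v_i|=1\}$, and note that $\sum_{i\in I}\lambda_i\ge T_k$. Fix $i\in I$ and put $J:=\{j:u_{ij}>0\}$. The best rate for type $i$ is $\kappa$ in both instances. Thus the clusters outside $J$ are slow for $\mu$, and those in $J$ are slow for $\mu'$. It follows that
$$\tfrac12\|\Lambda_i-\Lambda_i'\|_1\ge\sum_{j\in J}(\lambda_{ij}-\lambda_{ij}')\ge\lambda_i-m_i-m_i' .$$
Sum over $I$ and use (4) with $z=z'$. This gives
$$K\big(\|Q\|_1+\|Q'\|_1\big)\ge T_k-m(\Lambda,\mu)-m(\Lambda',\mu'),$$
so $\Phi+\Phi'\ge T_k$.

*Cluster $j$ lacks memory.* Apply Lemma 4 to $Y=\mathbb R$. Set $\mu_{ij}:=1$ and $\mu_{il}:=\kappa^{v_i}$ for $l\ne j$, so that $\mu\in\mathcal M_1$. There are antipodal points of $\mathbb S^k$ at which $w_j=w_j'$, and by construction $\mu^j=\mu'^j$.

If $|v_i|=1$, then cluster $j$ is slow for type $i$ in one instance, and all the other clusters are slow in the other. Therefore
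$$|r_{ij}-r_{ij}'|\ge\lambda_i-m_i-m_i'-|\lambda_{ij}-r_{ij}|-|\lambda_{ij}'-r_{ij}'| .$$
Summing over these $i$ and using (4) for $G_j$ again gives $\Phi+\Phi'\ge T_k$.

In both cases, one of the two instances has the required property. ∎

### B. Passage to the steady state

The matrix in Proposition 5 depends on $t$. To take a limit we use the standard robustness of attractors, proved in the Appendix for completeness.

*Lemma 6:* For an exact controller, if $\mu_n\to\mu$ and $t_n\to\infty$, then the distance from $\varphi_{\mu_n}(t_n,\xi_0)$ to $A_\mu$ tends to zero.

*Proof of the lower bound in Theorem 2:* We may assume that $k<M$. Let $\mu_n\in\mathcal M_1$ be given by Proposition 5 at time $n$. By compactness and Lemma 6, along a subsequence $\mu_n\to\mu\in\mathcal M_1$ and $\varphi_{\mu_n}(n,\xi_0)\to\xi\in A_\mu$.

A pair that is not slow for $\mu$ is not slow for nearby matrices. Hence $\Phi$ is upper semicontinuous, and $\Phi(\xi,\mu)\ge T_k/2$. At $\xi$ the allocation is optimal, so $\Lambda=R$ and $m(\Lambda,\mu)\le m_\kappa$. We conclude that $K\|Q\|_1\ge T_k/2-m_\kappa$. ∎

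*Remark 7:* For $c_j(s)=s$, revealing the service rates to all agents does not help. Let $F$ and $G_j$ depend on the whole matrix $\mu$, with a modulus of continuity that is uniform in the state. Repeat the proof with $\kappa$ replaced by $\kappa'\in(1,\kappa)$. The comparison of the two instances acquires an error that vanishes as $\kappa'\downarrow1$, while $m_{\kappa'}=0$. The backlog is thus still at least $T_k/(2K)$.

## IV. Dynamics that attain the bound

Fix $k\in\{0,\dots,M\}$. We call the types $i\le k$ *heavy* and the others *light*. Only heavy types receive memory.

### A. Control laws

Let $0<\delta\le1/2$ and $a:=K/(1+\delta)^2$. Each cluster computes prices from its current size:
$$h_j(s):=\varepsilon\,c_j'(\min\{s,\kappa T_0\}),\qquad\theta_{ij}:=h_j(s_j)/\mu_{ij}.$$
The truncation does not affect (2), because $s_j(X)\le\kappa T_0$ whenever all $X_i\in\Delta_i$. We choose $\varepsilon>0$ so small that, for all $j$ and all $s,s'\ge0$,
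$$\kappa h_j(s)\le\delta,\qquad2\kappa(a\kappa M+s)\,|h_j(s)-h_j(s')|\le\delta|s-s'|. \tag{5}$$
This is possible because $h_j/\varepsilon$ is bounded and Lipschitz. That observation covers $s\le2\kappa T_0$. For larger $s$, the difference $h_j(s)-h_j(s')$ vanishes unless $|s-s'|\ge s/2$. Note that $0\le\theta_{ij}\le\delta$.

Let $\pi_i$ be the Euclidean projection onto $\Delta_i$. For heavy types we use
$$\Lambda_i=\pi_i(\alpha_i-aQ_i),\qquad\dot\alpha_i=\Lambda_i-\alpha_i, \tag{6a}$$
$$r_{ij}=[\beta_{ij}+a(q_{ij}-\theta_{ij})]^+,\qquad\dot\beta_{ij}=r_{ij}-\beta_{ij}. \tag{6b}$$
These are proximal laws as in [1], [3], with two economies. The vector $\alpha_i$ lies in the invariant hyperplane $\sum_j\alpha_{ij}=\lambda_i$, so it takes $N-1$ coordinates. Also, the cluster size is not a state.

For light types, with $q_i:=\sum_jq_{ij}$, we use
$$\lambda_{ij}=\begin{cases}\lambda_i\,q_{ij}/q_i&\text{if }Kq_i\ge\lambda_i,\\ Kq_{ij}+(\lambda_i-Kq_i)/N&\text{otherwise,}\end{cases} \tag{7a}$$
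$$r_{ij}=a(1+\theta_{ij})\,q_{ij}. \tag{7b}$$
In contrast with JSQ, rule (7a) favors the *longer* queues. By (7b), an expensive cluster drains its queue faster, and so gradually loses the traffic to cheaper ones. The resulting equations resemble replicator routing [13], with physical queues in place of the stored routing fractions.

Finally, each cluster obtains its size from the scalar equation
$$s_j=\sum_ir_{ij}/\mu_{ij}, \tag{8}$$
whose right-hand side depends on $s_j$ through the prices. The starting state is $Q=0$, $\alpha_{ij}=\lambda_i/N$, $\beta=0$.

*Proposition 8:* Equation (8) has a unique solution. The laws (6)–(8) define a globally Lipschitz controller with $d_0=k(N-1)$, $d_j=k$ and gain at most $K$.

The proof is in the Appendix.

Given an optimum $\hat X$ of Problem 1, let $\hat s$ and $\hat\theta$ be its cluster sizes and prices, and let $p_i:=\min_j\hat\theta_{ij}$. By (2), $\hat\theta_{ij}=p_i$ whenever $\hat x_{ij}>0$. Let $E$ be the set of all states obtained from some optimum as follows:
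$$\begin{aligned}&\hat\alpha_i=\hat\beta_i=\hat X_i,\quad p_i\le\hat q_{ij}\le\hat\theta_{ij}&&(i\le k),\\&\hat q_{ij}=\frac{\hat x_{ij}}{a(1+p_i)}&&(i>k).\end{aligned} \tag{9}$$
The set $E$ is nonempty and compact. Since $p_i\le\delta$, it lies in the interior of the region
$$\mathcal P:=\{\xi:Kq_i\ge\lambda_i\text{ for all }i>k\}.$$
Substitution in (6)–(8) shows that each point of $E$ is an equilibrium with $\Lambda=R=\hat X$. Moreover,
$$\|\hat Q\|_1\le(1+\delta)^2\,T_k/K+\delta kN. \tag{10}$$

### B. Asymptotic stability

Fix $\hat\xi\in E$. We combine the quadratic Lyapunov function of [1] with Volterra's function [14],
$$U(q,\hat q):=q-\hat q-\hat q\log(q/\hat q),\qquad U(q,0):=q.$$
Specifically, let
$$V:=\sum_{i\le k}\left[\frac{\|\alpha_i-\hat X_i\|^2+\|\beta_i-\hat X_i\|^2}{2a}+\frac{\|Q_i-\hat Q_i\|^2}{2}\right]+\sum_{i>k}(1+p_i)\sum_jU(q_{ij},\hat q_{ij}).$$
This function has compact sublevel sets, vanishes only at $\hat\xi$, and is finite and continuous near $\hat\xi$. Write $\sigma_{ij}:=\hat\theta_{ij}-p_i\ge0$ and $\eta_j:=h_j(s_j)-h_j(\hat s_j)$. Since $h_j$ is nondecreasing, $(s_j-\hat s_j)\eta_j\ge0$.

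*Proposition 9:* Along solutions in $\mathcal P$ with $V<\infty$, we have $\dot V\le-W$ almost everywhere, where
$$\begin{aligned}W:={}&\frac1a\sum_{i\le k}\big(\|\Lambda_i-\alpha_i\|^2+\|R_i-\beta_i\|^2\big)+\frac12\sum_j(s_j-\hat s_j)\eta_j\\&+\sum_{i>k}\Big[\frac{\lambda_i(q_i-\hat q_i)^2}{q_i\hat q_i}+\frac a2\sum_j\sigma_{ij}q_{ij}\Big].\end{aligned}$$

*Proof:* Put $g_{ij}:=\theta_{ij}-\hat\theta_{ij}=\eta_j/\mu_{ij}$.

For a heavy type, the variational inequalities of the projections in (6) and (1) give
$$\begin{aligned}\frac{d}{dt}\frac{\|\alpha_i-\hat X_i\|^2}{2a}&\le-\langle Q_i,\Lambda_i-\hat X_i\rangle-\frac{\|\Lambda_i-\alpha_i\|^2}{a},\\ \frac{d}{dt}\frac{\|\beta_i-\hat X_i\|^2}{2a}&\le\langle Q_i-\theta_i,R_i-\hat X_i\rangle-\frac{\|R_i-\beta_i\|^2}{a},\\ \frac{d}{dt}\frac{\|Q_i-\hat Q_i\|^2}{2}&\le\langle Q_i-\hat Q_i,\Lambda_i-R_i\rangle .\end{aligned}$$
The three inner products on the right, with their signs, add up to
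$$-\langle g_i,R_i-\hat X_i\rangle-\langle\hat\theta_i-\hat Q_i,R_i-\hat X_i\rangle-\langle\hat Q_i,\Lambda_i-\hat X_i\rangle .$$
By (9), we have $p_i\le\hat q_{ij}\le\hat\theta_{ij}$, with equalities on the support of $\hat X_i$. So the last two terms are nonpositive.

For a light type, $\dot q_{ij}=q_{ij}[\lambda_i/q_i-a(1+\theta_{ij})]$ in $\mathcal P$. Using $a(1+p_i)=\lambda_i/\hat q_i$, we get
$$\frac{d}{dt}\sum_jU(q_{ij},\hat q_{ij})=-\frac{\lambda_i(q_i-\hat q_i)^2}{q_i\hat q_i}-a\sum_j(q_{ij}-\hat q_{ij})(g_{ij}+\sigma_{ij}).$$
Multiply by $1+p_i$, and drop the indices in a term of the last sum. From (7b) and (9) we have $a(1+p)(q-\hat q)=r-\hat x-aq(g+\sigma)$ and $\hat q\sigma=0$. Hence
$$-a(1+p)(q-\hat q)(g+\sigma)=-(r-\hat x)g+aqg^2-aq\sigma(1+p-g).$$
Here $1+p-g\ge1/2$, because $g\le\delta$.

It remains to add over the types at each cluster. By (8),
$$\sum_i(r_{ij}-\hat x_{ij})g_{ij}=(s_j-\hat s_j)\eta_j .$$
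For light types $aq_{ij}\le r_{ij}$, so (8) and (5) give
$$\sum_{i>k}aq_{ij}g_{ij}^2\le\kappa s_j\eta_j^2\le\tfrac12(s_j-\hat s_j)\eta_j .$$
Collecting the terms proves the claim. ∎

*Theorem 10:* The controller (6)–(8) is exact, with $A_\mu=E$. A solution converges to a point of $E$ whenever each light type starts either with $Kq_i<\lambda_i$ or with all its queues positive. If $k=M$, every solution converges to a point of $E$.

*Proof:* For light types $r_{ij}\le Kq_{ij}/(1+\delta)$, so positive queues stay positive. Also, $\dot q_i\ge\delta\lambda_i/(1+\delta)$ while $Kq_i\le\lambda_i$. Every solution therefore enters $\mathcal P$ in finite time and remains there.

If $Kq_i<\lambda_i$ initially, then (7a) makes all queues of type $i$ positive at once. Thus the solutions in the statement reach $\mathcal P$ with $V<\infty$. Solutions that start near a point of $E$ are in the same situation, for the function $V$ centered at that point.

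Consider any such solution. By Proposition 9 it is bounded, and $W$ is integrable along it. Since $W$ is uniformly continuous in time, it tends to zero. So $W=0$ on the omega-limit set $\Omega\subset\mathcal P$, which is compact and invariant. In particular all $\eta_j=0$, and $\theta=\hat\theta$ on $\Omega$. We show that $\Omega\subset E$.

For a light type, $W=0$ gives $q_i=\hat q_i$ and $\sigma_{ij}q_{ij}=0$. Therefore $\lambda_{ij}=r_{ij}=a(1+p_i)q_{ij}$, and these rates are positive only where $\theta_{ij}=p_i$.

For a heavy type, $W=0$ gives $\Lambda_i=\alpha_i$ and $R_i=\beta_i$. These vectors are then constant along solutions in $\Omega$, and $\dot q_{ij}=[\alpha_{ij}-\beta_{ij}]^+_{q_{ij}}$. Boundedness forces $\alpha_{ij}\le\beta_{ij}$. If the inequality were strict, $q_{ij}$ would reach zero. But then $r_{ij}=\beta_{ij}>0$, so $s_j>0$ and (6b) gives $q_{ij}=\theta_{ij}>0$, a contradiction.

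Hence $\Lambda=R=:X$ on $\Omega$. For heavy types, (6b) shows that $q_{ij}\le\theta_{ij}$, with equality if $x_{ij}>0$. By (6a), $x_{ij}>0$ also implies $q_{ij}=\min_lq_{il}$. Together these yield (2) and the first line of (9). Thus $X$ is optimal and $\Omega\subset E$.

Now center $V$ at a point of $\Omega$. Within $\mathcal P$, a light queue is either always positive or always zero, and in the latter case it is zero on $\Omega$. So this function is finite along the solution. It is nonincreasing and tends to zero along a sequence of times, so the solution converges to that point.

Finally, Proposition 9 makes each point of $E$ Lyapunov stable. Since $E$ is compact, it is stable as a set. ∎

*Proof of the upper bound in Theorem 2:* Use (6)–(8), and let any spare memory coordinates decay to zero. Proposition 8, Theorem 10 and (10) give $B^*(d,K)\le(1+\delta)^2T_k/K+\delta kN$. Let $\delta\downarrow0$. ∎

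## V. Consequences and implementation

*How far the proximal controller can be reduced.* Under the hypothesis of Corollary 3, the minimum number of states is $M(N-1)+MN=2MN-M$. This is $M+N$ fewer than in [1], and Theorem 10 attains it with convergence from every initial state.

The effect of removing one more state is clearest in large systems. Replace $\lambda$ by $n\lambda$ and $c_j(s)$ by $nc_j(s/n)$. Marginal costs at the optimum do not change, so the equilibrium queues of [1] stay bounded. However, $T_k$ and $m_\kappa$ are multiplied by $n$. With a single state missing, the worst-case backlog is therefore of order $n/K$. Since JSQ/MW has no dispatcher memory and its equilibrium queues are also prices, the dispatcher's $M(N-1)$ states are a cost of removing the chattering.

*Working below the threshold.* With $k=0$, the laws (7)–(8) reach the exact optimum from the empty system with no controller state at all. The mean delay is at most $(1+\delta)^2/K$. Between the two extremes, Theorem 2 shows that giving the memory to the heaviest types is optimal within a factor of two when $m_\kappa=0$.

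For instance, take $N=3$ and $\lambda=(250,50,50)$ as in the simulations of [1], with $c_j(s)=s$. The controller of [1] has 21 states, and 15 are necessary and sufficient for arbitrarily small backlog. With two states at the dispatcher and one per cluster, $B^*$ lies between $50/K$ and $100/K$.

*Information requirements.* In (6)–(8), type $i$ is routed using only its own queues, memory and arrival rate. Once the constants are set, each cluster uses local data only.

For $k=M$, convergence needs no knowledge of the load. With $\gamma_i=\alpha_i/\lambda_i$, the dispatcher can route in the fractions $P_i$ obtained by projecting $\gamma_i-bQ_i$ onto the unit simplex, and update $\dot\gamma_i=P_i-\gamma_i$. Here $b>0$ is arbitrary. This amounts to replacing $a$ by $b\lambda_i$ in (6a) and in the corresponding term of $V$, and the proofs of Proposition 9 and Theorem 10 are unchanged.

In that case one may also take $h_j=c_j'$. The right-hand side of (8) is then nonincreasing in $s_j$, so its solution is unique and locally Lipschitz, and those proofs use (5) only for light types. The bounds (4) and (10) do rely on the original tuning.

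## VI. Conclusions

We determined how much memory continuous laws of bounded gain need to solve the allocation problem of [1] with small queues, when locality is strong enough to influence the optimum. The proximal controller exceeds the minimum by exactly $M+N$ states. Below the minimum, optimal cost is still attainable, but the worst-case backlog grows with the load of the types that have no memory.

Some limitations remain. The bounds of Theorem 2 differ by a factor of two. They are worst-case statements over $\mu$, and the difficult instances may have ties between allocations. For $k<M$ our controller does not converge to an optimum from every state, because a light queue that is empty within $\mathcal P$ stays empty. We do not know whether this exception can be removed at the same memory and backlog. We also give no convergence rates, and small $\varepsilon$ can make the dynamics slow.

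## Appendix

### A. Proof of Lemma 1

*Proof:* For $\mu\in\mathcal M_1$, each type can be sent to a cluster with rate at least one. The optimal cost is thus at most $\sum_jc_j(T_0)$. The costs are increasing and unbounded, so the optimal sizes are bounded independently of $\kappa$ and $\mu$. Hence $c_j'(s_j)\le C$ at every optimum, for a constant $C$ independent of $\kappa$ and $\mu$.

If an optimum uses a slow pair $(i,j)$, then (2) gives $c_j'(s_j)\le C/\kappa$. Slow pairs have $\mu_{ij}\le1$, so the slow traffic at cluster $j$ is at most $s_j$. Therefore
$$m_\kappa\le\sum_j\sup\{s\ge0:c_j'(s)\le C/\kappa\},\qquad\sup\emptyset:=0 .$$
The claims follow, because $c_j'$ is nondecreasing and positive on $(0,\infty)$, and we may take $C=1$ when $c_j(s)=s$. ∎

### B. Proof of Lemma 6

*Proof:* Fix $\rho>0$. By (b), there is $\rho'\in(0,\rho)$ such that all solutions for $\mu$ that start in the closed $\rho'$-neighborhood $\mathcal U$ of $A_\mu$ stay within $\rho/2$ of $A_\mu$ and converge to it. Stability and compactness make this convergence uniform on $\mathcal U$. Using also (c), we find $\tau,\tau_0>0$ such that $\varphi_\mu(\tau,\mathcal U)$ and $\varphi_\mu(\tau_0,\xi_0)$ lie within $\rho'/2$ of $A_\mu$.

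By continuity, for large $n$ we have $\varphi_{\mu_n}(\tau_0,\xi_0)\in\mathcal U$ and $\varphi_{\mu_n}(\tau,\mathcal U)\subset\mathcal U$, and $\varphi_{\mu_n}([0,\tau],\mathcal U)$ lies within $\rho$ of $A_\mu$. Iterating, $\varphi_{\mu_n}(t,\xi_0)$ is within $\rho$ of $A_\mu$ for all $t\ge\tau_0$. ∎

### C. Proof of Proposition 8

*Proof:* Fix a cluster $j$ and write $(q,\beta)=(Q^j,\beta^j)$. Let $\Psi(s;q,\beta)$ be the right-hand side of (8), with prices evaluated at $s$. It is continuous, nonnegative and bounded in $s$, so it has a fixed point.

Let $s\ge s'$ be fixed points for data $(q,\beta)$ and $(q',\beta')$, with rate vectors $r$ and $r'$. Put
$$D:=\|\beta-\beta'\|_1+a(1+\delta)\|q-q'\|_1,\qquad\eta:=h_j(s)-h_j(s')\ge0 .$$
Changing the data at fixed $s$ moves the rates by at most $D$ in $\|\cdot\|_1$, and moves $\Psi$ by at most $\kappa D$.

With the data held at $(q',\beta')$, raising $s'$ to $s$ cannot increase the heavy rates. It increases the light part of $\Psi$ by
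$$\sum_{i>k}\frac{aq_{ij}'\,\eta}{\mu_{ij}^2}\le\kappa s'\eta\le\frac{s-s'}2,$$
where we used $aq'_{ij}\le r'_{ij}$, (8) and (5). Consequently $s-s'\le2\kappa D$, which proves uniqueness.

The same change from $s'$ to $s$ moves the heavy rates by at most $a\kappa M\eta$ in total, and the light rates by at most $s'\eta$. By (5),
$$\|r-r'\|_1\le D+(a\kappa M+s')\eta\le D+\frac{\delta(s-s')}{2\kappa}\le(1+\delta)D .$$
So the cluster law is globally Lipschitz, uniformly in $\mu$, with gain at most $a(1+\delta)^2=K$. Continuity in $\mu$ follows from the uniqueness and local boundedness of the fixed point.

At the dispatcher, $\pi_i$ is continuous and piecewise affine. On a piece with support $J$, its Jacobian is $I-\mathbf 1\mathbf 1^{\mathsf T}/|J|$ on the coordinates in $J$, and zero elsewhere. Its columns have $\|\cdot\|_1$ norm at most $2$, so (6a) has gain at most $a\le K$.

The law (7a) is continuous and piecewise smooth. With $e_l$ the $l$-th unit vector, its derivative in $q_{il}$ is either $K(e_l-\mathbf 1/N)$ or $(\lambda_i/q_i)(e_l-Q_i/q_i)$, the latter only when $\lambda_i/q_i\le K$. Both have $\|\cdot\|_1$ norm at most $2K$. Summing over the types gives (4). ∎
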